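\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem*{examples*}{Examples}

\renewcommand{\phi}{\varphi}
\renewcommand{\theta}{\vartheta}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of the Fourier multiplier theorem\\
for infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\phi$ be the characteristic function of an infinitely divisible
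distribution on $\R$. Under a regularity assumption on the L\'evy measure,
Trabs showed that $1/\phi$ is a Fourier multiplier on Besov spaces, with a
finite loss of smoothness, exactly when $|\phi|$ has a polynomial lower bound,
and he described this case in terms of the characteristic triplet. We give a
short proof that uses no theorem of Mihlin type. It needs the regularity
assumption only for the description by the triplet.
\end{abstract}

\section{Introduction}

Let $\mu$ be an infinitely divisible distribution (IDD) on $\R$ with Gaussian
variance $\sigma^2\ge0$, drift $\gamma\in\R$ and L\'evy measure $\nu$. With the
convention $\F\mu(u)=\int e^{iux}\mu(\dd x)$, its characteristic function is
\[
\phi(u)=\F\mu(u)=\exp\Big(-\frac{\sigma^2u^2}{2}+i\gamma u
+\int\big(e^{iux}-1-iux\mathbf 1_{[-1,1]}(x)\big)\nu(\dd x)\Big).
\]
Removing additive noise with law $\mu$ amounts to dividing by $\phi$, and we ask
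when this costs only finitely many derivatives. Following \citet{trabs2014a},
we say that $1/\phi$ has the \emph{Fourier multiplier property} if, for some
$\alpha>0$, the deconvolution operator
\begin{equation}\label{eq:fmp}
B^{s+\alpha}_{p,q}(\R)\to B^{s}_{p,q}(\R),\qquad
f\mapsto\F^{-1}\Big[\frac{\F f}{\phi}\Big],
\end{equation}
is bounded for all $s\in\R$ and $p,q\in[1,\infty]$. We call such an $\alpha$ an
admissible loss.

The question comes from statistics, where the decay of $\phi$ governs the rates
of convergence in deconvolution \citep{fan1991}.
\citet[Lemma~4]{nicklReiss2012} obtained the multiplier property for a class of
IDDs from Mihlin's theorem. The main result of \citet[Theorem~5]{trabs2014a}
characterizes it under a regularity assumption on $\nu$ near zero
(Assumption~\ref{ass:reg} below): it is equivalent to a polynomial lower bound
on $|\phi|$, and also to each of two conditions on $(\sigma^2,\nu)$. His proof
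first estimates $|\phi|$ by integrating against the positive and negative parts
of the derivative of a weighted L\'evy density, extending arguments for
self-decomposable laws in \citet[Lemma~53.9]{sato1999} and
\citet[Lemma~2.1]{trabs2014b}. It then removes the large jumps and applies the
Mihlin theorem of \citet{girardiWeis2003}. Necessity is taken from the general
theory of multipliers on Besov spaces.

We prove all these equivalences from two observations. First, the kernel
$1-\cos(ux)$ is nonnegative, so the weighted density can be replaced by its
infimum and its supremum near zero. One two-sided inequality then gives the
rate of decay of $|\phi|$ (Section~\ref{sec:decay}). Second, the multiplier
property leaves the loss $\alpha$ free. Once the large jumps are removed, the
derivative of any L\'evy exponent grows at most linearly. Given a polynomial
lower bound on $|\phi|$, the Cauchy--Schwarz inequality therefore shows that
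$(1+u^2)^{-\alpha/2}/\phi(u)$ is the Fourier transform of an integrable function
for large $\alpha$ (Section~\ref{sec:mult}). This step uses no regularity of
$\nu$, and so the lower bound and the multiplier property are equivalent for
\emph{every} IDD on $\R$.

The removal of the large jumps and the use of the lifting property of Besov
spaces are taken from \citet{trabs2014a}. The series that inverts a compound
Poisson law appears in \citet[Section~3.2]{nicklReiss2012}, who also note, in
their Section~2, that a weighted deconvolution kernel is integrable under their
assumptions. The Cauchy--Schwarz step is the classical Carlson--Beurling
inequality.

The proof of Trabs's theorem is complete with Theorem~\ref{thm:mult}. His
application to the smoothness of densities uses a specific loss, which the
statement of his theorem does not provide. We therefore add
Proposition~\ref{prop:loss}, which determines the infimum of the admissible
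losses under Assumption~\ref{ass:reg}.

\section{The rate of decay of the characteristic function}\label{sec:decay}

We write $\br u=(1+u^2)^{1/2}$, and $A\lesssim B$ means $A\le CB$ for a constant
$C$. The symmetrized L\'evy measure on $(0,\infty)$ is
$\nu_s(A)=\nu(A)+\nu(-A)$, so that
\begin{equation}\label{eq:modulus}
-\log|\phi(u)|=\frac{\sigma^2u^2}{2}+L(u),\qquad
L(u):=\int_0^\infty\big(1-\cos(ux)\big)\nu_s(\dd x).
\end{equation}
For a function $k$ of locally bounded variation we use the right-continuous
version. Its distributional derivative has the Jordan decomposition
$Dk=(Dk)^+-(Dk)^-$. The following is Assumption~2 of \citet{trabs2014a}.

\begin{assumption}\label{ass:reg}
For some $\delta\in(0,1)$, the measure $x\nu_s(\dd x)$ has a Lebesgue density
$k_s$ on $(0,\delta]$ which is of bounded variation on $[\eps,\delta]$ for each
$\eps\in(0,\delta)$ and satisfies $(Dk_s)^+((0,\delta))<\infty$.
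\end{assumption}

\begin{prop}\label{prop:rate}
Under Assumption~\ref{ass:reg} the limit $k_s(0+)$ exists in $[0,\infty]$. It is
finite if and only if $k_s$ is of bounded variation on $(0,\delta]$, and in
either case
\[
\lim_{u\to\infty}\frac{L(u)}{\log u}=k_s(0+).
\]
\end{prop}

\begin{proof}
For $0<x<\delta$ we have
\[
k_s(x)=k_s(\delta-)+(Dk_s)^-((x,\delta))-(Dk_s)^+((x,\delta)).
\]
As $x\downarrow0$ both masses increase, and the second stays bounded. Hence
$k_s(0+)$ exists, and it is finite exactly when $(Dk_s)^-((0,\delta))<\infty$,
that is, when $k_s$ has bounded variation.

Put $I(v)=\int_0^v(1-\cos t)\,t^{-1}\dd t$. Then $I(v)=\log v+O(1)$ as
$v\to\infty$, because $\int_1^\infty t^{-1}\cos t\,\dd t$ converges. Since
$0\le1-\cos\le2$, for $0<\tau<\delta$ and $u>0$,
\[
I(\tau u)\inf_{(0,\tau]}k_s\;\le\;L(u)\;\le\;
I(\tau u)\sup_{(0,\tau]}k_s+2\nu_s((\tau,\infty)).
\]
Divide by $\log u$, let $u\to\infty$ and then let $\tau\downarrow0$.
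\end{proof}

This yields Theorem~3 of \citet{trabs2014a}.

\begin{thm}\label{thm:decay}
For an IDD satisfying Assumption~\ref{ass:reg}, these conditions are
equivalent:
\begin{enumerate}
\item[(i)] $\sigma^2=0$ and $k_s$ is of bounded variation on $(0,\delta]$;
\item[(ii)] $\sigma^2=0$ and $k_s(0+)<\infty$;
\item[(iii)] $|\phi(u)|\ge c(1+|u|)^{-\beta}$ on $\R$ for some $c,\beta>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Conditions (i) and (ii) are equivalent by Proposition~\ref{prop:rate}. As
$|\phi|$ is even, continuous and positive, (iii) says that
$-\log|\phi(u)|/\log u$ stays bounded as $u\to\infty$. By \eqref{eq:modulus} and
Proposition~\ref{prop:rate}, this quotient tends to $\infty$ if $\sigma^2>0$ and
to $k_s(0+)$ if $\sigma^2=0$.
\end{proof}

\section{The Fourier multiplier property}\label{sec:mult}

Recall that the norm of a tempered distribution $f$ in
$B^s_{p,q}=B^s_{p,q}(\R)$ is the $\ell^q$-norm of
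$(2^{js}\|\Delta_jf\|_{L^p})_{j\ge0}$, where $\Delta_jf$ are the
Littlewood--Paley blocks. We use two standard facts, valid for all $s\in\R$ and
$p,q\in[1,\infty]$. Convolution with a finite signed measure $\rho$ is bounded
on $B^s_{p,q}$, by $\Delta_j(\rho*f)=\rho*\Delta_jf$ and Young's inequality. For
$\alpha\in\R$, the lift $J^\alpha f=\F^{-1}[\br u^\alpha\F f]$ is an isomorphism
from $B^{s+\alpha}_{p,q}$ onto $B^s_{p,q}$ \citep[Theorem~2.3.8]{triebel1983}.
Consequently $\alpha>0$ is an admissible loss whenever
\begin{equation}\label{eq:factor}
\frac1{\phi(u)}=\br u^\alpha\,\F\rho(u)
\qquad\text{for a finite signed measure }\rho,
\end{equation}
for then \eqref{eq:fmp} is the map $f\mapsto\rho*J^\alpha f$. This formula also
gives \eqref{eq:fmp} its meaning when $\F f$ is not a function. It does not
depend on the choice of $\alpha$ and $\rho$: convolution with $\mu*\rho$ is
$J^{-\alpha}$, so $\rho*J^\alpha f$ is the only solution $g$ of $\mu*g=f$ in the
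Besov scale.

\begin{thm}\label{thm:mult}
Let $\mu$ be any IDD on $\R$. Then $1/\phi$ has the Fourier multiplier property
if and only if $\phi$ satisfies condition (iii), and in that case every
$\alpha>\beta+3/2$ is an admissible loss. In particular, under
Assumption~\ref{ass:reg} the Fourier multiplier property is equivalent to each
of (i), (ii) and (iii).
\end{thm}

\begin{proof}
Suppose that $\alpha$ is an admissible loss, and take $s=0$ and $p=q=2$. By
Plancherel's theorem there is a constant $C$ such that
\[
\int\frac{|\eta(u)|^2}{|\phi(u)|^2}\,\dd u
\le C\int\br u^{2\alpha}|\eta(u)|^2\,\dd u
\qquad\text{for all }\eta=\F f\in C_c^\infty(\R).
\]
By continuity $|\phi(u)|^{-2}\le C\br u^{2\alpha}$ for all $u$, which is (iii)
with $\beta=\alpha$.

Conversely, assume (iii) and let $\alpha>\beta+3/2$. Let $\nu_0$ be the
restriction of $\nu$ to $\{|x|>1\}$, a finite measure. Then
$1/\phi=e^{\psi}\,\F\lambda$, where
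\begin{align}
\psi(u)&=\frac{\sigma^2u^2}2-i\gamma u
-\int_{[-1,1]}\big(e^{iux}-1-iux\big)\nu(\dd x),\notag\\
\lambda&=e^{\nu_0(\R)}\sum_{k=0}^\infty\frac{(-1)^k}{k!}\,\nu_0^{*k}.
\label{eq:lambda}
\end{align}
The series converges in total variation, and
$|\F\lambda(u)|=\exp\int(1-\cos(ux))\nu_0(\dd x)\ge1$. Thus
$|e^{\psi(u)}|\le1/|\phi(u)|\lesssim\br u^\beta$. The $u$-derivative of the
integrand in $\psi$ has modulus $|x(e^{iux}-1)|\le|u|x^2$, so $\psi$ is
continuously differentiable with $|\psi'(u)|\lesssim\br u$. Therefore
$m(u):=\br u^{-\alpha}e^{\psi(u)}$ satisfies
\[
|m(u)|+|m'(u)|\lesssim\br u^{\beta+1-\alpha}\in L^2(\R).
\]
For $h=\F^{-1}m$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|h\|_{L^1}^2\le\pi\int(1+x^2)|h(x)|^2\,\dd x
=\tfrac12\big(\|m\|_{L^2}^2+\|m'\|_{L^2}^2\big)<\infty.
\]
So \eqref{eq:factor} holds with $\rho=h*\lambda$. The last assertion follows
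from Theorem~\ref{thm:decay}.
\end{proof}

Taking $\alpha=2N$ with an integer $N$, we see that under (iii) the
deconvolution operator is the differential operator $(1-D^2)^N$ followed by
convolution with an integrable function.

\begin{examples*}
(a) Let $\sigma^2=0$ and let $\nu$ consist of unit masses at the points
$2^{-n}$, $n\ge1$. Assumption~\ref{ass:reg} fails, but
$L(u)\le\sum_n\min(2,4^{-n}u^2)\lesssim\log(2+|u|)$. Hence $1/\phi$ has the
Fourier multiplier property.

(b) To verify Mihlin's condition, \citet{trabs2014a} uses the estimate
\begin{equation}\label{eq:mihlin}
\big|\F[x\nu|_{[-\delta,\delta]}](u)\big|\lesssim\br u^{-1}.
\end{equation}
When it holds, his argument gives the loss $\alpha=\beta$, which is smaller than
ours. However, Assumption~\ref{ass:reg} and (i) constrain only $\nu_s$ and do
not imply \eqref{eq:mihlin}. Indeed, put $u_n=4^n\pi/\delta$ and
$v(x)=\sum_{n\ge1}2^{-n}\cos(u_nx)$, and let $\nu$ have the density
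$(1+\operatorname{sign}(x)v(x))/|x|$ on $0<|x|\le\delta$ and no other mass. Then
$k_s\equiv2$, whereas
\[
\operatorname{Re}\F[x\nu](u_n)=2\int_0^\delta v(x)\cos(u_nx)\,\dd x=2^{-n}\delta
\]
is not $O(1/u_n)$. Our proofs do not use \eqref{eq:mihlin} and cover this case.
\end{examples*}

We finish with a supplement that is not needed for Theorem~\ref{thm:mult}. In
his Corollary~6, \citet{trabs2014a} uses the loss $k_s(0+)+\eps$ for arbitrary
$\eps>0$. This loss is admissible even without \eqref{eq:mihlin}. To see this we
apply the Cauchy--Schwarz inequality on dyadic shells, as in Bernstein's theorem
on absolutely convergent Fourier series \citep[Section~I.6]{katznelson2004}.

\begin{prop}\label{prop:loss}
Let $\mu$ satisfy Assumption~\ref{ass:reg} and condition (ii). Then every
$\alpha>k_s(0+)$ is an admissible loss, and no $\alpha<k_s(0+)$ is.
\end{prop}

\begin{proof}
If $\alpha$ is admissible, we saw that (iii) holds with $\beta=\alpha$, and
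Proposition~\ref{prop:rate} gives $\alpha\ge k_s(0+)$.

Now let $\alpha>k_s(0+)$ and $0<\eps<\min(\alpha-k_s(0+),1/2)$. Since $k_s$ is
bounded, $\nu|_{[-\delta,\delta]}$ has a density $n(x)\lesssim1/|x|$, which we
extend by zero. Put
\[
w(x)=\frac{\alpha e^{-|x|}}{2|x|}-n(x),\qquad
\theta(u)=\int(e^{iux}-1)w(x)\,\dd x,\qquad m=e^{\theta}.
\]
The L\'evy--Khintchine formula of the Laplace law reads
$\int(1-e^{iux})e^{-|x|}|x|^{-1}\dd x=\log(1+u^2)$. It shows that
\[
1/\phi(u)=\br u^\alpha\,m(u)\,e^{-i\gamma_0u}\,\F\lambda(u)
\]
for some $\gamma_0\in\R$, where $\lambda$ is given by \eqref{eq:lambda} with
$\nu_0=\nu|_{\{|x|>\delta\}}$. The factor $e^{-i\gamma_0u}$ is a translation, so
\eqref{eq:factor} follows once we show that $m$ is the Fourier transform of an
integrable function.

By $|\F\lambda|\ge1$ and Proposition~\ref{prop:rate} we have
$|m(u)|\lesssim\br u^{-\eps}$. As $|w(x)|\lesssim e^{-|x|}/|x|$, Plancherel's
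theorem gives $\theta'=i\F[xw]\in L^2(\R)$ and, for $t\ge1$,
\[
\|\theta(\cdot+t)-\theta\|_{L^2}^2
=2\pi\int|e^{itx}-1|^2w(x)^2\,\dd x\lesssim t.
\]
Where both $|u|$ and $|u+t|$ exceed $\sqrt t$ we use
$|e^z-e^{z'}|\le\max(|e^z|,|e^{z'}|)\,|z-z'|$. The remaining $u$ form a set of
measure at most $4\sqrt t$, on which we use that $m$ is bounded. This yields
\begin{equation}\label{eq:shift}
\|m(\cdot+t)-m\|_{L^2}^2\lesssim t^{-\eps}\,t+\sqrt t\lesssim t^{1-\eps},
\qquad t\ge1.
\end{equation}

Since $m'=\theta'm\in L^2(\R)$, the distribution $\F^{-1}m$ agrees on
$\R\setminus\{0\}$ with a function $h$ such that $xh\in L^2(\R)$. In particular
$h$ is integrable on $\{|x|\ge1\}$. On the shell $S_t=\{1/(2t)\le|x|\le1/t\}$ we
have $|e^{itx}-1|\ge2\sin(1/4)$. The Cauchy--Schwarz inequality, Plancherel's
theorem and \eqref{eq:shift} therefore give
\[
\int_{S_t}|h(x)|\,\dd x\lesssim t^{-1/2}\,\|(e^{itx}-1)h\|_{L^2}
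\lesssim t^{-1/2}\,\|m(\cdot+t)-m\|_{L^2}\lesssim t^{-\eps/2}.
\]
Summing over $t=1,2,4,\dots$ shows that $h\in L^1(\R)$. Finally, $\F^{-1}m-h$ is
supported at the origin, so $m-\F h$ is a polynomial. It vanishes at infinity,
and hence $m=\F h$.
\end{proof}

\end{document}
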